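# Zero-Initialized Random-Feature Autoencoders Need Width $n^2/d$ to Memorize Random Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Radhakrishnan, Yang, Belkin and Uhler proved that a 2-layer ReLU autoencoder with a fixed random hidden layer, whose output layer is trained from zero, stores its training examples as attractors. Their theorem assumes orthogonal hidden representations and lets the width tend to infinity. We determine how far the width can be lowered for random data, without orthogonality. We take Gaussian hidden weights, $n$ uniformly random unit vectors in $\mathbb R^d$ with $d^{\ell+\delta}\le n\le d^{\ell+1-\delta}$ for an integer $\ell\ge1$, and polynomial widths $k\ge nd^\delta$. As $d\to\infty$, these networks all interpolate and have vanishing test error. Memorization, however, has a sharp threshold at $k^*=C_\ell\, n^2/d$, with $C_\ell$ explicit. Below it no training example is an attractor, and above it all of them are. The cause is a shifted semicircle law for the Jacobians. We also show that a data-independent nonzero initialization makes all training examples attractors at every width in this range.

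## 1 Introduction

An overparameterized autoencoder $f:\mathbb R^d\to\mathbb R^d$, trained by gradient descent on

$$\sum\nolimits_{i=1}^n\|f(x_i)-x_i\|^2,$$

has its training examples as fixed points. Radhakrishnan, Yang, Belkin and Uhler [1] found that these fixed points are often attractors, so that they can be retrieved by iterating $f$. They called this inductive bias *memorization*, and they observed that it grows stronger with width.

Theorem 3 of [1] supports this observation for 2-layer ReLU networks. It assumes (a) a fixed hidden layer, (b) orthogonal hidden representations of the training examples, and (c) random hidden weights with an output layer initialized at zero. Its conclusion concerns the limit of infinite width. Since interpolation takes only about $n$ neurons, one might hope that a width slightly larger than $n$ suffices.

We show that it does not. We keep (a) and (c), with Gaussian weights, and replace (b) by the assumption that the data are uniform on the sphere. In the polynomial regimes of Assumption 1 below, we prove the following.

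1. At every training example, the Jacobian eigenvalues follow a semicircle law. Its center lies below $1$ by order $d/n$, and its radius has order $\sqrt{d/k}$, where $k$ is the width (Section 2.2).
2. Memorization has a sharp threshold at $k^*=C_\ell\, n^2/d$. Far below it, about half of the directions at every training example are unstable (Section 2.3).
3. Changing the initialization of the output layer moves the center and leaves the radius unchanged. This can produce memorization, or prevent it, at every width considered (Section 3).

**In this model, memorization from zero initialization requires order $n^2$ trained parameters, although the training set consists of only $nd$ numbers.**

Besides [1], the closest results on attractors are [2], which treats one training example, and [3], which treats sigmoid networks of infinite width. The experiments in [2] show the top Jacobian eigenvalues becoming less dispersed as width grows. Untrained random autoencoders are analyzed in [4]. Our scaling regime, and the idea that the high-degree part of the features acts as a ridge penalty, come from [5, 6]. There, random features match the test error of the kernel limit up to a vanishing term once $k\ge n^{1+\delta}$. Stability requires a finer analysis, since it depends on the Jacobian in operator norm to precision $o(d/n)$. Our concentration argument is in the spirit of the matrix Efron–Stein inequality [7], and the semicircle law arises as it does for sample covariance matrices with many samples [8].

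## 2 Memorization at Finite Width

### 2.1 Preliminaries: The Model

Let $\phi$ be the ReLU function and let

$$f(x)=W_2\,\phi(W_1x+b),\qquad W_1\in\mathbb R^{k\times d},\quad W_2\in\mathbb R^{d\times k}.$$

The entries of $W_1$ and $b$ are independent standard Gaussians and are not trained. We write $w_a$ for the rows of $W_1$. The examples $x_1,\dots,x_n$ are independent and uniform on the unit sphere $\mathbb S\subset\mathbb R^d$.

We train $W_2$ to convergence by gradient descent with a sufficiently small learning rate, starting from

$$W_2^{(0)}=cB,\qquad\text{where column $a$ of $B$ is }\ \frac{3d}{k}\,\mathbb E_{x\sim\mathbb S}\big[\phi(w_a\cdot x+b_a)\,x\big].$$

The setting of [1] is $c=0$. The matrix $B$ does not depend on the training set. Averaged over the hidden layer, the initial network computes $(1+o(1))\,cx$ on $\mathbb S$.

**Assumption 1.** An integer $\ell\ge1$ and constants $\delta,C_0>0$ are fixed, $d\to\infty$, and

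- (a) $d^{\ell+\delta}\le n\le d^{\ell+1-\delta}$;
- (b) $nd^\delta\le k\le d^{C_0}$;
- (c) $|c|\le d^{-\delta/4}\sqrt{n/d}$.

Condition (a) covers $n\asymp d^r$ for every non-integer $r>1$. Condition (c) allows every constant $c$.

A fixed point is an *attractor* if trajectories that start near it stay near it and converge to it. Almost surely $f$ is affine near each $x_i$. A fixed point $x_i$ is therefore an attractor exactly when the Jacobian $J_i=Df(x_i)$ has spectral radius less than $1$.

Two constants govern the answer. Expand $\phi(\xi+b)=\sum_m\eta_m(b)H_m(\xi)$ in the orthonormal Hermite polynomials. For $b\sim N(0,1)$, put

$$h_m=\mathbb E\,\eta_m(b)^2,\qquad \mu_\ell=\sum_{m>\ell}h_m,\qquad \nu_\ell=\mathbb E\Big[\eta_1(b)^2\sum_{m>\ell}m\,\eta_m(b)^2\Big].$$

If $F$ is the normal distribution function, then $\eta_m=F^{(m-1)}/\sqrt{m!}$ for $m\ge1$. Hence all these numbers are positive, and $h_1=1/3$. Also $\sum_m h_m=1$ and $h_0=\frac13+\frac{\sqrt3}{2\pi}$, so

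$$\mu_1=\frac13-\frac{\sqrt3}{2\pi},\qquad \nu_1=\mathbb E\big[F(b)^3-F(b)^4\big]=\frac1{20}.$$

The cosine between the hidden representations of two examples tends to $h_0\approx0.61$. The orthogonality hypothesis of [1] therefore fails here.

### 2.2 The Jacobians Follow a Shifted Semicircle Law

Define

$$\gamma=3\mu_\ell(1-c)\frac dn,\qquad \sigma=3\sqrt{\frac{\nu_\ell\, d}{k}},\qquad \tau=(1+|c|)\frac dn+\sqrt{\frac dk},\qquad \rho=1-\frac{\sqrt3}{4\pi}.$$

By a *Wigner matrix* we mean a symmetric $(d-1)\times(d-1)$ matrix with zero diagonal and independent $N(0,1/d)$ entries above the diagonal.

**Theorem 1.** *Under Assumption 1, the trained network satisfies $f(x_i)=x_i$ for all $i$ with probability tending to one, and $\mathbb E_{x\sim\mathbb S}\|f(x)-x\|^2\to0$ in probability. On an extension of the probability space there are Wigner matrices $G_1,\dots,G_n$, not necessarily independent, such that each $J_i$ is similar to*

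$$\begin{pmatrix}(1-\gamma)I+\sigma G_i&0\\0&\rho_i\end{pmatrix}+E_i,$$

*where $\max_i\|E_i\|/\tau\to0$ and $\max_i|\rho_i-\rho|\to0$ in probability.*

Supplementary Materials A–E contain the proof. The two main terms have different origins. The high-degree components of the features fit a small part of the target, which shrinks the learned linear map by $\gamma$. With finitely many neurons, the nonlinear components of the individual neurons do not cancel exactly, which leaves the noise $\sigma G_i$.

### 2.3 Contraction Requires Width $n^2/d$

Memorization occurs when the shrinkage exceeds the noise. For $c=0$ they balance at

$$k^*=C_\ell\,\frac{n^2}{d},\qquad C_\ell=\frac{4\nu_\ell}{\mu_\ell^2}.$$

For $\ell=1$, that is, for sample sizes between $d$ and $d^2$, the constant is about $60.1$.

**Theorem 2.** *Let Assumption 1 hold with $c=0$, and let $k/k^*\to\theta\in[0,\infty]$. With probability tending to one, the following holds uniformly in $i$.*

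1. *If $\theta<1$, then no training example is an attractor. The fraction of eigenvalues of $J_i$ with modulus greater than $1$ is*
$$\frac1\pi\Big(\arccos\sqrt\theta-\sqrt{\theta(1-\theta)}\Big)+o(1).$$
2. *If $\theta>1$, then every training example is an attractor. The spectral radius of $J_i$ is*
$$1-\big(1-\theta^{-1/2}+o(1)\big)\,3\mu_\ell\, d/n.$$

*Proof.* The norm of a Wigner matrix tends to $2$, and its eigenvalue distribution tends to the density $\frac1{2\pi}\sqrt{4-t^2}$ on $[-2,2]$ [9, Section 2.1]. By Gaussian concentration [9, Section 2.3], any fixed deviation from these limits has probability $e^{-\Omega(d)}$. Both limits therefore hold uniformly in $i$.

Let $D_i$ be the symmetric matrix in Theorem 1. By the Bauer–Fike theorem, each eigenvalue of $D_i+E_i$ is within $\|E_i\|$ of an eigenvalue of $D_i$. Kahan's theorem [10] says that, for symmetric $D$ and arbitrary $E$, the eigenvalues of $D$ and $D+E$ can be matched with total squared distance at most $2\|E\|_F^2$. Here this bound is $o(d\tau^2)$, so all but $o(d)$ eigenvalues are matched within $o(\tau)$. Since $\tau\to0$ and $0<\rho<1$, we obtain, for every admissible $c$,

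$$\text{spectral radius of }J_i=1-\gamma+2\sigma+o(\tau).\tag{1}$$

For $c=0$ we have $\gamma/(2\sigma)=\sqrt{k/k^*}$. If $\theta>1$, then $\tau=O(\gamma)$, and (1) gives part 2. If $\theta<1$, then $\tau=O(\sigma)$. The matching shows that the unstable fraction tends to the semicircle mass of $[2\sqrt\theta,2]$, which is the expression in part 1. ∎

## 3 Robustness of the Threshold

**Memorization and Expressivity.** The lower bound concerns training, since the architecture can memorize with $2n$ neurons. If $x_i\cdot x_j<1/2$ for $i\ne j$, which holds with probability tending to one, then

$$\sum\nolimits_i x_i\,\big[\phi(4x_i\cdot x-2)-\phi(4x_i\cdot x-3)\big]$$

equals $x_i$ in a neighborhood of each $x_i$.

**Dependence on Initialization.** It is argued in [1] that memorization calls for an initialization close to zero. In the present model, a suitable large initialization does much better.

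**Corollary.** *Under Assumption 1, each of the following holds with probability tending to one.*

1. *Fix $c<1$ and let $(1-c)^2k/k^*\to\theta$. Then no training example is an attractor if $\theta<1$, and all are attractors if $\theta>1$.*
2. *For fixed $c>1$ and any admissible width, no training example is an attractor.*
3. *For $c=-d^{-\delta/4}\sqrt{n/d}$ and any admissible width, all training examples are attractors.*

*Proof.* In each case $\tau=O(|\gamma|+\sigma)$, and we apply (1). In case 1, $\gamma/(2\sigma)\to\sqrt\theta$. In case 2, $\gamma<0$. In case 3, $\gamma\ge3\mu_\ell d^{-\delta/4}\sqrt{d/n}$, whereas $\sigma=O(d^{-\delta/2}\sqrt{d/n})$. ∎

By Theorem 1, the training error is zero and the test error vanishes in all three cases.

## 4 Conclusions and Future Work

For spherical data, Gaussian hidden weights and the regimes of Assumption 1, the infinite width in Theorem 3 of [1] can be replaced by any fixed multiple of $k^*$ greater than one, and by no multiple less than one. The obstruction is the finite-width noise in the learned identity map, and a different initialization overcomes it.

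Our results are asymptotic. They do not cover sample sizes $n=d^{\ell+o(1)}$, widths $k\le nd^{o(1)}$, or the critical case $\theta=1$. They also leave open whether training the hidden layer, or adding depth, lowers the threshold at these sample sizes.

# Supplementary Material

## A Notation and Tools

Matrix norms are operator norms. Put $\varepsilon=d^{-\delta/4}$ and $\kappa=\tau\sqrt{n/d}$. Assumption 1 gives

$$\sqrt{d^\ell/n},\ \ \sqrt{n/d^{\ell+1}},\ \ \sqrt{n/k}\ \le\ \varepsilon^2,\qquad \sqrt{n/k}\le\kappa\le3\varepsilon.$$

We use Assumption 1 only up to constant factors. Our estimates thus remain valid when an example or a neuron is added or removed.

**Stochastic domination.** An event holds *with overwhelming probability* if it fails with probability $O(d^{-D})$ for every $D$. Following [11], we write $A\prec R$, or $A=O_\prec(R)$, if for every $\epsilon>0$ we have $\|A\|\le d^\epsilon R$ with overwhelming probability. Our bounds are uniform in their indices, so they hold for maxima over polynomially many indices.

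Call $A$ *tame* if $\|A\|_{L^p}=O_p(d^C)$ for a fixed $C$ and all $p$. If $A$ is tame and $A\prec R$ for a deterministic $R\ge d^{-C}$, then every conditional expectation of $\|A\|$ is $\prec R$. This follows from the inequalities of Hölder, Jensen and Markov.

**Matrix concentration.** Let $D_j$ be $d_1\times d_2$ martingale differences for a filtration $(\mathcal F_j)$, and put

$$\mathcal V=\max\Big\{\Big\|\sum\nolimits_j\mathbb E[D_jD_j^T\mid\mathcal F_{j-1}]\Big\|,\ \Big\|\sum\nolimits_j\mathbb E[D_j^TD_j\mid\mathcal F_{j-1}]\Big\|\Big\}.$$

If $\|D_j\|\le R$, then [12, Corollary 1.3] gives

$$\mathbb P\Big(\Big\|\sum D_j\Big\|\ge t,\ \mathcal V\le v\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{v+Rt/3}\Big).$$

For tame sequences of polynomial length and dimension, truncating at $d^\epsilon R$ and recentering yields

$$D_j\prec R\ \text{ and }\ \mathcal V\prec v\quad\Longrightarrow\quad\sum D_j\prec R+\sqrt v.\tag{2}$$

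In particular, let $u_1,\dots,u_M$ be tame, conditionally i.i.d. vectors with $\|u_1\|^2\prec L\le M$ and conditional second-moment matrix $\Omega\prec1$. Then

$$\frac1M\sum u_ju_j^T-\Omega\prec\sqrt{L/M}.\tag{3}$$

**Spherical harmonics.** We use standard facts from [13, Chapters 2–3]. Let $y_m:\mathbb S\to\mathbb R^{N_m}$ list an orthonormal basis of the harmonics of degree $m$, with $y_1(x)=\sqrt d\,x$. Then $N_m\sim d^m/m!$ and

$$y_m(x)\cdot y_m(x')=N_mP_m(x\cdot x'),\qquad P_m(1)=1.$$

Put $y=(y_0,\dots,y_\ell)\in\mathbb R^N$, so that $N\asymp d^\ell$.

Laplace's formula reads $P_m(t)=\mathbb E(t+i\sqrt{1-t^2}\,u_1)^m$, where $u$ is uniform on the unit sphere of $\mathbb R^{d-1}$. The base has modulus at most $1$. Hence for fixed $D$,

$$\sup_{m\ge D}|P_m(t)|=O_D\big((|t|+d^{-1/2})^D\big).\tag{4}$$

We also use hypercontractivity [14]: a harmonic $g$ of degree $m$ satisfies $\|g\|_{L^p}\le(p-1)^{m/2}\|g\|_{L^2}$ for $p\ge2$. Consequently the $L^p$ and $L^2$ norms are comparable on polynomials of bounded degree, uniformly in $d$.

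**Decomposing a neuron.** For $\omega=(w,b)$, write $\phi_\omega(x)=\phi(w\cdot x+b)$ and $\bar w=w/\|w\|$. On $\mathbb S$,

$$\phi_\omega(x)=\sum_m\lambda_m\sqrt{N_m}\,P_m(\bar w\cdot x)=v_\omega\cdot y(x)+\psi_\omega(x).$$

Here $\lambda_m$ depends only on $(\|w\|,b)$, the function $\psi_\omega$ collects the degrees above $\ell$, and $v_\omega=(\lambda_mN_m^{-1/2}y_m(\bar w))_{m\le\ell}$. Since $\phi$ is 1-Lipschitz, and by hypercontractivity,

$$|\lambda_m|\le\frac{\|w\|}{\sqrt d}\quad(m\ge1),\qquad \|\phi_\omega\|_{L^p(\mathbb S)}+\|\psi_\omega\|_{L^p(\mathbb S)}=O_p\Big(\frac{\|w\|}{\sqrt d}+|b|\Big).\tag{5}$$

Put $\tilde h_m=\mathbb E\lambda_m^2$ and $\mu=\sum_{m>\ell}\tilde h_m$. The matrix $\Lambda=\mathbb E\,v_\omega v_\omega^T$ equals $(\tilde h_m/N_m)I$ on the block of degree $m$.

Fix $x\in\mathbb S$. Let $T=x^\perp$, let $\Pi$ be the projection onto $T$, and let $\nabla$ denote the gradient along $\mathbb S$ at $x$. Define two vectors, and scalars $\beta'_\omega$ and $\psi'_\omega$, by

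$$\beta_\omega=\frac{\sqrt d\,\lambda_1}{\tilde h_1}\,\bar w=\beta_\omega'\,w,\qquad g_\omega=\nabla\psi_\omega=\psi_\omega'\,\Pi w.$$

As $d\to\infty$, a coordinate of $\mathbb S$ multiplied by $\sqrt d$ converges to $N(0,1)$ with all moments. Hence the orthonormal polynomials $\sqrt{N_m}P_m(\cdot/\sqrt d)$ converge coefficientwise to $H_m$. Using (5) and $\|w\|/\sqrt d\to1$, we find that the differences

$$\lambda_m-\eta_m(b),\qquad \beta'_\omega-3F(b),\qquad \psi_\omega'-\Big(\phi'(w\cdot x+b)-\sum_{m\le\ell}\eta_m(b)H_m'(w\cdot x)\Big)$$

tend to zero in every $L^p$. Thus $\beta'_\omega$ and $\psi'_\omega$ have bounded moments of each order, and

$$\tilde h_m\to h_m>0,\qquad\mu\to\mu_\ell,\qquad\mathbb E(\beta_\omega'\psi_\omega')^2\to9\nu_\ell.\tag{6}$$

The columns of $B$ are $3\tilde h_1\beta_{\omega_a}/k$, where $\omega_a=(w_a,b_a)$. Renaming $3\tilde h_1c$ as $c$ changes $\gamma$ by $o(\tau)$. We may therefore take the initial columns to be $c\beta_{\omega_a}/k$.

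## B The Trained Output Layer

We normalize the features by $k^{-1/2}$ and use the following notation.

- The vectors $\varphi(\cdot),\psi(\cdot)\in\mathbb R^k$ have entries $\phi_{\omega_a}(\cdot)/\sqrt k$ and $\psi_{\omega_a}(\cdot)/\sqrt k$.
- The matrices $X,Y,\Phi,\Psi$ have rows $x_j$, $y(x_j)$, $\varphi(x_j)$, $\psi(x_j)$.
- The matrices $V,\Theta_0,\Gamma$ have rows $v_{\omega_a}/\sqrt k$, $\beta_{\omega_a}/\sqrt k$, $g_{\omega_a}/\sqrt k$.
- We put $U=V\Lambda^{-1/2}$, $K=\Phi\Phi^T$ and $\Sigma=\mathbb E_{x'\sim\mathbb S}\,\psi(x')\psi(x')^T$.

Thus $\Phi=YV^T+\Psi$. We write $\phi_\omega(X),\psi_\omega(X)\in\mathbb R^n$ for the vectors of values on the training set. In this section, $x$ is either deterministic or a training example.

The first lemma is a high-probability form of estimates in [5].

**Lemma 1.** *Let $Q_m=(P_m(x_i\cdot x_j))_{i,j}$. Then $Y^TY/n-I\prec\varepsilon$ and $\sup_{m>\ell}\|Q_m-I\|\prec\varepsilon$.*

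*Proof.* The first claim follows from (3), since $\|y\|^2=N$. For $i\ne j$ we have $x_i\cdot x_j\prec d^{-1/2}$. For $m\ge2\ell+4$, the second claim therefore follows entrywise from (4).

Fix one of the remaining $m>\ell$. Revealing the examples in order makes the columns of the strict upper triangle of $Q_m$ a martingale difference sequence. Each column has norm $\prec\sqrt{n/d^{\ell+1}}$ by (4). Moreover,

$$\mathbb E_{x'}P_m(x_i\cdot x')P_m(x_j\cdot x')=P_m(x_i\cdot x_j)/N_m,$$

so $\mathcal V\le n\|Q_m\|/N_m$. By (2), a bound $Q_m\prec R$ with $R\ge1$ implies $Q_m-I\prec\varepsilon\sqrt R$. Starting from $R=n$, a bounded number of repetitions reaches $R=1$. ∎

The next lemma takes the place of the orthogonality hypothesis of [1].

**Lemma 2.** *We have*

$$\|U^TU-I\|+\|\Psi U\|\prec\sqrt{n/k},\qquad \|\Psi\Psi^T-\mu I\|+\|U^T\Gamma\|+\|\Psi\Gamma\|\prec\varepsilon,\qquad\Gamma\prec1.$$

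*Moreover, $\Sigma\prec\varepsilon^2/n$ and $\Sigma^{1/2}U\prec k^{-1/2}$.*

*Proof.* Condition on the data and consider the vector $(\Lambda^{-1/2}v_\omega,\ \psi_\omega(X),\ g_\omega)$. Its squared norm is $\prec n$. By orthogonality of harmonics in $\bar w$, its second-moment matrix is

$$\begin{pmatrix}I&0&0\\0&\sum_{m>\ell}\tilde h_mQ_m&M\\0&M^T&\mathbb E\,g_\omega g_\omega^T\end{pmatrix}.$$

The middle block is $\mu I+O_\prec(\varepsilon)$ by Lemma 1, and the last diagonal block is bounded. Row $j$ of $M$ is $\bar h'(x_j\cdot x)\,\Pi x_j$, where $\bar h=\sum_{m>\ell}\tilde h_mP_m$. This row vanishes if $x_j=x$.

We have $P_m'(1)=m(m+d-2)/(d-1)$, and $P_m'/P_m'(1)$ is the polynomial $P_{m-1}$ for dimension $d+2$. Also

$$\sum\nolimits_m\tilde h_mP_m'(1)=\mathbb E\|\nabla\phi_\omega\|^2/(d-1)\le1.$$

Hence (4) gives $\bar h'(x_j\cdot x)\prec d^{-\ell/2}$ for $x_j\ne x$. Lemma 1 gives $X\prec\sqrt{n/d}$, so $M\prec\varepsilon$. The first three bounds now follow from (3).

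Next, $n\Sigma$ is the conditional expectation of $\Psi^T\Psi$ given the hidden layer. Thus $\Psi U\prec\sqrt{n/k}$ implies $\Sigma^{1/2}U\prec k^{-1/2}$. Finally, use the same identity for an auxiliary sample of size $\lfloor n/\varepsilon^2\rfloor$. This size satisfies Assumption 1(a,b) with $\delta/2$, so the corresponding matrix $\Psi$ is $\prec1$. This gives $\Sigma\prec\varepsilon^2/n$. ∎

By Lemma 2, the matrix $[U,\ \mu^{-1/2}\Psi^T]$ has Gram matrix $I+O_\prec(\varepsilon)$. Since

$$\Phi=[Y\Lambda^{1/2},\ \sqrt\mu\,I]\;[U,\ \mu^{-1/2}\Psi^T]^T,$$

we obtain

$$(1-O_\prec(\varepsilon))(Y\Lambda Y^T+\mu I)\preceq K\preceq(1+O_\prec(\varepsilon))(Y\Lambda Y^T+\mu I).\tag{7}$$

In particular, $K\succeq\mu I/2$ with overwhelming probability. On this event, gradient descent converges to the interpolant

$$f=\Theta^T\varphi,\qquad\Theta=c\Theta_0+\Phi^T\alpha,\qquad\alpha=K^{-1}(X-c\Phi\Theta_0).$$

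Off this event we set $\Theta$ and $K^{-1}$ to zero. This makes the network and its derivatives tame, and does not affect Theorem 1.

Let $P=\Phi^TK^{-1}\Phi$ be the projection onto the span of the training features. Let $\zeta=V\,Dy(x)+\Gamma$ be the derivative of $\varphi$ along $\mathbb S$ at $x$, and put $Z=K^{-1}\Phi\zeta$.

**Lemma 3.** *We have*

$$\|\Theta-\Theta_0\|+\|\alpha\|\prec\kappa,\qquad\|Z\|+\|(I-P)\zeta-\Gamma\|\prec\varepsilon,$$

$$X^T\alpha=\frac{1-c}{\tilde h_1}\,I+O_\prec\big((1+|c|)\varepsilon\big).$$

*Proof.* Every matrix $A$ with $N$ rows satisfies $VA=(\Phi^T-\Psi^T)\,Y(Y^TY)^{-1}A$. Since $\Psi\prec1$ and $K^{-1}\Phi\prec1$, it follows that

$$\|(I-P)VA\|+\|K^{-1}\Phi VA\|\prec\|A\|/\sqrt n.\tag{8}$$

Let $A_0$ be $d^{-1/2}$ times the inclusion of the degree-one block. Then $X=YA_0$ and $\Theta_0=V\Lambda^{-1}A_0$. Equivalently, $\Theta_0$ is $\tilde h_1^{-1/2}$ times the degree-one block of $U$. By (8),

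$$\|(I-P)\Theta_0\|+\|K^{-1}\Phi\Theta_0\|\prec\sqrt{d/n}.\tag{9}$$

The matrix $\Theta_1=U(U^TU)^{-1}\Lambda^{-1/2}A_0$ satisfies $X=\Phi\Theta_1-\Psi\Theta_1$. By Lemma 2, both $\Theta_1-\Theta_0$ and $\Psi\Theta_1$ are $\prec\sqrt{n/k}$. Therefore

$$\Phi^TK^{-1}X=P\Theta_0+O_\prec(\sqrt{n/k}),\qquad\Phi^T\alpha=(1-c)P\Theta_0+O_\prec(\sqrt{n/k}).$$

Together with (9), the second relation gives the bounds on $\Theta-\Theta_0$ and $\alpha$. Multiplying the transpose of the first relation by the second gives the formula for $X^T\alpha$.

The range of $P$ lies in the range of $[U,\Psi^T]$, so $P\Gamma\prec\varepsilon$ by Lemma 2. Also $\|Dy(x)\|^2=\sum_{m\le\ell}N_mP_m'(1)=O(N)$. Applying (8) with $A=Dy(x)$ gives the remaining bounds. ∎

## C Adding One Example or One Neuron

ReLU networks are not polynomials of bounded degree, so hypercontractivity does not apply to them directly. The following lemma is a substitute.

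**Lemma 4.** *Fix $C>0$ and an even integer $p\ge2$. Let $u_1,\dots,u_M\in\mathbb S$ satisfy $M\le d^C$ and $|u_a\cdot u_{a'}|\le d^{-1/3}$ for $a\ne a'$. Let $\chi_a(x')$ depend only on $u_a\cdot x'$, with $\|\chi_a\|_{L^{2p}(\mathbb S)}\le1$. Then for large $d$ and all $q\in\mathbb R^M$,*

$$\Big\|\sum q_a\chi_a\Big\|_{L^p}=O_{p,C}\Big(\Big\|\sum q_a\chi_a\Big\|_{L^2}+\|q\|\Big).$$

*Proof.* Fix an integer $D\ge2Cp$. Hypercontractivity bounds the component of degree at most $D$ by the first term on the right. It also shows that the components $\chi_a^>$ of degree above $D$ have bounded $L^{2p}$ norms.

Expand $\mathbb E(\sum q_a\chi_a^>)^p$ as a sum over $p$-tuples of indices. By Hölder's inequality, the tuples in which no index occurs exactly once contribute $O(\|q\|^p)$.

Suppose that $a$ occurs exactly once in a tuple. Let $R$ be uniform in the group of orthogonal maps fixing the other vectors of the tuple. The product of the other factors is invariant under this group and has bounded $L^2$ norm. We may therefore replace $\chi_a^>$ by its group average $\bar\chi$. By the addition formula,

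$$\|\bar\chi\|_{L^2}^2=\mathbb E_R\langle\chi_a^>,\chi_a^>\circ R\rangle\le\mathbb E_R\sup_{m>D}|P_m(u_a\cdot Ru_a)|.$$

The projection of $u_a$ onto the span of the other vectors has squared norm $O(d^{-2/3})$. The rest of $u_a$ is rotated uniformly in dimension at least $d-p$. By (4), the right side is therefore $O(d^{-D/2})$.

These tuples thus contribute $O(d^{-D/4}\|q\|_1^p)=O(d^{-D/4}M^{p/2}\|q\|^p)=O(\|q\|^p)$ in total. ∎

For an independent new example $x'$, define

$$e=x'-f(x'),\qquad z=\zeta^T(I-P)\varphi(x'),\qquad s=\|(I-P)\varphi(x')\|^2.$$

For an independent new neuron $\omega$, define

$$\hat\beta=c\beta_\omega+\alpha^T\phi_\omega(X),\qquad\hat g=\nabla\phi_\omega-Z^T\phi_\omega(X),\qquad r=\frac1k\,\phi_\omega(X)^TK^{-1}\phi_\omega(X).$$

For a random vector $v$, put $[v]_p=\sup_{\|u\|=1}\|u\cdot v\|_{L^p}$, where only the new example or neuron is integrated. Note that $[\beta_\omega]_p$ and $[g_\omega]_p$ are bounded.

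**Lemma 5.** *For deterministic $x$ and every fixed even $p$,*

$$[e]_p\prec\frac{\tau}{\sqrt d},\qquad[z]_p\prec\frac{\varepsilon}{\sqrt n},\qquad s-\mu\prec\varepsilon,$$

$$[\hat\beta-\beta_\omega]_p+[\hat g-g_\omega]_p\prec\varepsilon,\qquad r\prec n/k.$$

*Proof.* With overwhelming probability, both $(\bar w_a)$ and $(x_j)$ satisfy the separation hypothesis of Lemma 4.

*New example.* Consider any function $A\cdot y+q\cdot\psi$ that vanishes on the training set. Then $YA=-\Psi q$, so $\|A\|\le2\|\Psi q\|/\sqrt n$ by Lemma 1. Hypercontractivity, (5) and Lemma 4 give, simultaneously for all such functions,

$$\|A\cdot y+q\cdot\psi\|_{L^p}\prec\frac{\|\Psi q\|}{\sqrt n}+\|\Sigma^{1/2}q\|+\frac{\|q\|}{\sqrt k}.$$

For a unit vector $u$, the function $u\cdot e$ has this form with $q=-\Theta u$. By Lemmas 2 and 3, each term on the right is $\prec\kappa/\sqrt n=\tau/\sqrt d$. The function $u\cdot z$ has this form with $q=(I-P)\zeta u=\Gamma u+O_\prec(\varepsilon)$. Each term is then $\prec\varepsilon/\sqrt n$.

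The number $1/s$ is the last diagonal entry of $K^{-1}$ for the enlarged training set. For that set, let $P_Y$ be the projection onto the range of $Y$. Then

$$\mu^{-1}(I-P_Y)\preceq(Y\Lambda Y^T+\mu I)^{-1}\preceq\mu^{-1}I.$$

The diagonal entries of $P_Y$ are $\prec N/n$. Hence (7) gives $s-\mu\prec\varepsilon$.

*New neuron.* Both $\hat\beta-\beta_\omega$ and $\hat g-g_\omega$ have the form

$$A_1^Tv_\omega+A_2^T\psi_\omega(X),$$

with $A_2=\alpha$ and $A_2=-Z$, respectively. The corresponding matrices $VA_1+\Psi^TA_2$ are $\Theta-\Theta_0$ and $(I-P)\zeta-\Gamma$. Lemmas 2 and 3 therefore give $A_2\prec\varepsilon$ and $\Lambda^{1/2}A_1\prec\varepsilon$.

Take the inner product with a unit vector and condition on $(\|w\|,b)$. The first term is a polynomial of degree at most $\ell$ in $\bar w$. Its $L^2$ norm, and hence its $L^p$ norm, is $O(\|\phi_\omega\|_{L^2}\|\Lambda^{1/2}A_1\|)$. The second term has squared $L^2$ norm at most $\|A_2\|^2\sum_{m>\ell}\lambda_m^2\|Q_m\|$. By Lemmas 1 and 4, its $L^p$ norm is $O(\|A_2\|\,\|\psi_\omega\|_{L^{2p}})$. Integrating over $(\|w\|,b)$ using (5) proves the bounds on $\hat\beta$ and $\hat g$.

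Finally, $\phi_\omega(X)=Yv_\omega+\psi_\omega(X)$ and (7) give

$$kr\prec\|\Lambda^{-1/2}v_\omega\|^2+\|\psi_\omega(X)\|^2\prec n.\qquad∎$$

**Update formulas.** Let $J=\Theta^T\zeta:T\to\mathbb R^d$ be the derivative of $f$ along the sphere at $x$. A subscript $+$ refers to the enlarged model.

Adding the example $x'$ gives $\Theta_+=\Theta+(I-P)\varphi(x')e^T/s$. Indeed, this matrix interpolates, and its columns differ from those of $c\Theta_0$ by combinations of training features. Similarly, $P_+\zeta=P\zeta+(I-P)\varphi(x')z^T/s$. Therefore

$$J_+-J=\frac{e\,z^T}{s},\qquad\text{and the last rows of }\alpha_+\text{ and }Z_+\text{ are }\frac{e^T}{s}\text{ and }\frac{z^T}{s}.\tag{10}$$

Now add the neuron $\omega$ with initial output weight $c\beta_\omega/k$, keeping the normalization $k^{-1/2}$. With $q=\phi_\omega(X)/\sqrt k$, we have $K_+=K+qq^T$. The Sherman–Morrison formula gives

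$$Z_+=Z+\frac{K^{-1}q\,\hat g^T}{\sqrt k\,(1+r)}.$$

In the identity $J=c\Theta_0^T\zeta+(X-c\Phi\Theta_0)^TZ$, the matrix $\Theta_0^T\zeta$ increases by $\beta_\omega(\nabla\phi_\omega)^T/k$, and $\Phi\Theta_0$ increases by $q\beta_\omega^T/\sqrt k$. Substituting these changes gives

$$J_+-J=\frac{\hat\beta\,\hat g^T}{k(1+r)}.\tag{11}$$

## D The Jacobian Along the Sphere

Let $\iota:T\to\mathbb R^d$ be the inclusion, and put

$$S=\frac1k\sum_{a=1}^k\beta_{\omega_a}g_{\omega_a}^T,\qquad\tilde\gamma=\frac{(1-c)\mu d}{\tilde h_1n}.$$

As functions of $\bar w$, the vector $\beta_\omega$ has degree one, while $g_\omega$ contains only degrees above $\ell$. Thus $\mathbb ES=0$, and (2) gives $S\prec\sqrt{d/k}$. By (6), $\tilde\gamma=\gamma+o(\tau)$.

**Lemma 6.** *If $x$ is deterministic or is a training example, then*

$$J=(1-\tilde\gamma)\,\iota+S+O_\prec(\varepsilon\tau).$$

*Proof.* First let $x$ be deterministic.

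*Concentration.* The matrix $H=J-S$ is a function of $n+k$ independent variables, namely the examples and the neurons. Define $H^{(j)}$ by deleting the $j$-th variable and retraining. If that variable is a neuron, we delete its summand from $S$ and keep the other initial weights. The reduced network then has $k-1$ neurons and parameter $c(k-1)/k$. Put $\Delta_j=H-H^{(j)}$.

Since $H^{(j)}$ does not depend on the $j$-th variable, the Doob martingale of $H$ has differences

$$D_j=\mathbb E[\Delta_j\mid\mathcal F_j]-\mathbb E[\Delta_j\mid\mathcal F_{j-1}].$$

Let $\mathbb E_j$ integrate over the $j$-th variable only. Jensen's inequality gives

$$\mathbb E[D_jD_j^T\mid\mathcal F_{j-1}]\preceq\mathbb E\big[\mathbb E_j\Delta_j\Delta_j^T\mid\mathcal F_{j-1}\big],$$

and likewise for $D_j^TD_j$. To apply (2), it suffices to bound $\Delta_j$, $\mathbb E_j\Delta_j\Delta_j^T$ and $\mathbb E_j\Delta_j^T\Delta_j$. By tameness, we may ignore the exceptional events on which (10) or (11) fails.

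Consider a matrix $uv^T$ with $u,v\in\mathbb R^d$, where $[u]_p\prec R_1$ and $[v]_p\prec R_2$ for all $p$. By Markov's inequality its norm is $\prec dR_1R_2$. By Cauchy–Schwarz, both of its second-moment matrices are $\prec dR_1^2R_2^2$. A scalar factor $\prec1$ does not change these bounds.

For an example, (10) and Lemma 5 show that $\Delta_j$ has this form with $R_1R_2=\varepsilon\tau/\sqrt{nd}$.

For a neuron, (11) gives

$$k\Delta_j=t\,(\hat\beta-\beta_\omega)\hat g^T+t\,\beta_\omega(\hat g-g_\omega)^T+(t-1)\,\beta_\omega g_\omega^T,\qquad t=\frac{k}{(k-1)(1+r)}.$$

By Lemma 5, $t-1\prec\varepsilon$, and $\Delta_j$ is a sum of three such matrices with $R_1R_2=\varepsilon/k$.

All increments are therefore $\prec\varepsilon\tau$, and

$$\mathcal V\prec n\cdot d\cdot\frac{\varepsilon^2\tau^2}{nd}+k\cdot d\cdot\frac{\varepsilon^2}{k^2}\le2\varepsilon^2\tau^2.$$

By (2), $J-S-\mathbb EJ\prec\varepsilon\tau$.

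*The mean.* The averaged network $\mathbb Ef$ commutes with all orthogonal maps. On $\mathbb S$ it therefore equals $(1-\gamma_0)$ times the identity, where $\gamma_0=\mathbb E[x'\cdot e]$. The network has an integrable Lipschitz constant and is almost surely differentiable at $x$. Differentiating under the expectation gives $\mathbb EJ=(1-\gamma_0)\iota$.

Let $\alpha'=e/s$ be the last row of $\alpha_+$. Lemma 5 gives $e\prec\tau$ and $s-\mu\prec\varepsilon$, so

$$x'\cdot e=\mu\,x'\cdot\alpha'+O_\prec(\varepsilon\tau).$$

The $n+1$ examples are exchangeable. Hence Lemma 3 gives

$$\mathbb E[x'\cdot\alpha']=\frac{\mathbb E\operatorname{tr}(X_+^T\alpha_+)}{n+1}=\frac{(1-c)d}{\tilde h_1n}+O_\prec(\varepsilon\tau).$$

Thus $\gamma_0=\tilde\gamma+O_\prec(\varepsilon\tau)$, which proves the lemma for deterministic $x$.

*Training examples.* Let $x=x_i$. The result just proved applies to the network trained without $x_i$, because $x_i$ is independent of that network. By (10), restoring $x_i$ changes $J$ by the product of $e$ and a row of $Z$. Lemma 5 gives $e\prec\tau$. Lemma 3, which allows $x$ to be a training example, gives $Z\prec\varepsilon$. The change is therefore $\prec\varepsilon\tau$. ∎

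## E Proof of Theorem 1

We first identify the noise.

**Lemma 7.** *On an extension of the probability space there is a Wigner matrix $G$ such that*

$$\Pi S=\sqrt{vd/k}\;G+O_\prec(\varepsilon\tau),$$

*where $v$ is deterministic and $v\to9\nu_\ell$.*

*Proof.* Put $u_a=\Pi w_a/\|\Pi w_a\|$ and $t_a=\beta'_{\omega_a}\psi'_{\omega_a}\|\Pi w_a\|^2/(d-1)$. Then

$$\Pi S=\frac{d-1}{k}\sum_at_au_au_a^T.$$

The scalar $t_a$ depends only on $(w_a\cdot x,\|\Pi w_a\|,b_a)$, so it is independent of $u_a$. It has bounded moments of each order, and it has mean zero because $\mathbb ES=0$. By (6), its variance $v$ tends to $9\nu_\ell$.

Take independent chi-squared variables $R_a^2$ with $d-1$ degrees of freedom. The $k\times(d-1)$ matrix $M$ with rows $R_au_a$ is standard Gaussian and independent of $t=(t_a)$. Put $S'=M^T\operatorname{diag}(t)M/k$. Then

$$S'-\Pi S=\frac1k\sum_at_a(R_a^2-d+1)\,u_au_a^T\prec k^{-1/2}$$

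by (2), since the summands are centered, have norm $\prec\sqrt d/k$, and have total variance $O(1/k)$. The diagonal entries of $S'$ are also $\prec k^{-1/2}$ by (2).

Condition on $t$ and on the first $j-1$ columns of $M$. The part of column $j$ of $S'$ above the diagonal is then a centered Gaussian vector with covariance $(v/k)\Omega_j$. Here $\Omega_j$ is a leading principal submatrix of $M^T\operatorname{diag}(t)^2M/(kv)$, so $\Omega_j-I\prec\sqrt{d/k}$ by (3). We can write this vector as $\sqrt{v/k}\,\Omega_j^{1/2}q_j$, with $q_j$ standard Gaussian and independent of the past.

Let $G$ be the Wigner matrix whose columns above the diagonal are $q_j/\sqrt d$. The columns $(\Omega_j^{1/2}-I)q_j$ form a matrix martingale with increments $\prec d/\sqrt k$ and $\mathcal V\prec d^2/k$. By (2),

$$\Pi S-\sqrt{vd/k}\;G\prec k^{-1/2}+d/k\prec\varepsilon\tau.\qquad∎$$

*Proof of Theorem 1.* Interpolation follows from (7). Lemma 5 gives $\mathbb E_{x'}\|f(x')-x'\|^2\le d\,[e]_2^2\prec\tau^2$. This tends to zero in probability because $\tau\le3\varepsilon$.

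Fix $x=x_i$. We first compute the radial derivative. Put $\xi_a=w_a\cdot x$. Then $J_ix=\Theta^Tq$, where $q_a=k^{-1/2}\xi_a\mathbf 1\{\xi_a+b_a>0\}$ and $q\prec1$. By Lemma 3 and (2),

$$J_ix=\frac1k\sum_a\beta_{\omega_a}\xi_a\mathbf 1\{\xi_a+b_a>0\}+O_\prec(\varepsilon)=\tilde\rho\,x+O_\prec(\varepsilon),$$

where

$$\tilde\rho=\mathbb E\big[\beta'_\omega\,\xi^2\,\mathbf 1\{\xi+b>0\}\big]\ \longrightarrow\ 3\,\mathbb E\big[F(b)\big(F(b)-bF'(b)\big)\big]=1-\frac{\sqrt3}{4\pi}=\rho.$$

The last equality uses $\mathbb EF(b)^2=\frac13$ and $\mathbb E[bF(b)F'(b)]=\frac12\int(F')^3=\frac1{4\pi\sqrt3}$.

In the decomposition $\mathbb R^d=T\oplus\mathbb Rx$, Lemmas 6 and 7 now give

$$J_i=\begin{pmatrix}I&u\\0&\rho_i\end{pmatrix}+\begin{pmatrix}A&0\\ \tilde u^T&0\end{pmatrix},\qquad A=-\tilde\gamma I+\sqrt{vd/k}\;G_i+O_\prec(\varepsilon\tau),$$

with $u\prec\varepsilon$, $\tilde u\prec\tau$ and $\rho_i-\tilde\rho\prec\varepsilon$.

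We remove the off-diagonal blocks by two conjugations. The first is by

$$\begin{pmatrix}I&u/(\rho_i-1)\\0&1\end{pmatrix}=I+O_\prec(\varepsilon).$$

It turns the first summand into $\operatorname{diag}(I,\rho_i)$ and changes the second by $O_\prec(\varepsilon\tau)$. The second conjugation is by $\operatorname{diag}(I,\varepsilon^{-1/2})$. It multiplies the upper right block by $\varepsilon^{-1/2}$ and the lower left block by $\varepsilon^{1/2}$. Hence $J_i$ is similar to

$$\operatorname{diag}\big((1-\tilde\gamma)I+\sqrt{vd/k}\;G_i,\ \rho_i\big)+O_\prec(\varepsilon^{1/2}\tau).$$

These bounds hold simultaneously for all $i$, because $n$ is polynomial in $d$. Finally, $\tilde\gamma-\gamma$ and $\sqrt{vd/k}-\sigma$ are deterministic and $o(\tau)$, and $\max_i\|G_i\|\le3$ with overwhelming probability. This gives the stated form. ∎
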